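# Optimal Experimental Design Without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment is designed before its noise is observed, yet under heavy tails the wrong design can inflate the error by a factor polynomial in the dimension $d$. We determine the cost of designing and analyzing a linear regression experiment with no information about the noise. The benchmark is the best fully sequential procedure that is told a valid tail assumption, which may be any convex set of laws for the response magnitude. For action sets of polynomial size, we give a single two-round procedure whose largest estimation error is within a factor $\exp(O(\sqrt{\log d}))$ of this benchmark under all tail assumptions at once. We prove that $\exp(\Omega(\sqrt{\log d}))$ is unavoidable with any number of rounds. With one round, the optimal worst-case factor is $\sqrt d$ up to logarithms, which the classical G-optimal design already attains. We also determine the order of the exponent for action sets of every size up to $2^d$. On each individual action set, two rounds attain the best possible factor up to polylogarithmic terms.

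## 1 Introduction

Under finite variance, an experimenter can choose measurements without knowing anything else about the noise. The G-optimal design minimizes the largest prediction variance whatever the noise level (Kiefer & Wolfowitz, 1960).

Anonymous (2027) showed that this convenience is lost under heavy tails. If the noise has only a bounded $\alpha$ moment, the error is governed by a different criterion $M_\alpha$, and G-optimality can be polynomially suboptimal. That work also gives one design that serves all exponents within a factor $O(\sqrt{\log d})$. However, its estimator must still be told $\alpha$, and its guarantees cover only tails described by a single power.

Such information is rarely available, because it concerns responses too rare to appear in the data. This raises the question of whether optimal design survives when no tail assumption is supplied. We show that it does, up to a subpolynomial factor that we identify, provided a few confirmation measurements can be taken after a first look at the data.

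### 1.1 Problem Setup

Let $\mathcal A\subset\mathbb R^d$ be a spanning set of $N$ actions, with $d\ge2$, and write $\|u\|=\max_{a\in\mathcal A}|a^\top u|$. An *instance* consists of a parameter $\theta^*$ and, for each action $x$, a response law with mean $x^\top\theta^*$. Each measurement of $x$ returns a fresh draw $y$ from that law.

A *tail class* is a convex set $\mathcal Q$ of laws on $[0,\infty)$ whose *scale* $\sigma=\sup_{Q\in\mathcal Q}\mathbb E_{Y\sim Q}Y$ is positive and finite. An instance *obeys* $\mathcal Q$ if the law of $|y|$ belongs to $\mathcal Q$ at every action. Examples include the moment classes $\mathcal Q_{\alpha,\nu}=\{\mathbb EY^\alpha\le\nu\}$, Orlicz conditions, bounds on the tail function, and their intersections. Every instance with integrable responses obeys some tail class.

The model of Anonymous (2027), with noise moment $\nu$ and $B=\|\theta^*\|$, obeys $\mathcal Q_{\alpha,2(\nu+B^\alpha)}$. Section 5 treats assumptions placed on the centered noise.

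A *procedure* $\Pi$ takes at most $n$ measurements and returns $\widehat\theta$. It may be randomized and fully sequential. It has *one round* if all actions are selected before any response is seen, and *two rounds* if they are selected in two such batches.

Fix $\delta\in(0,1/8]$. Let $\mathrm{Err}(\Pi,\mathcal Q)$ be the infimum of all $\epsilon$ such that $\Pr(\|\widehat\theta-\theta^*\|>\epsilon)\le\delta$ on every instance obeying $\mathcal Q$. Define

$$R(\mathcal Q)=\inf_\Pi \mathrm{Err}(\Pi,\mathcal Q),\qquad \mathrm{Price}(\Pi)=\sup_{\mathcal Q}\frac{\mathrm{Err}(\Pi,\mathcal Q)}{R(\mathcal Q)}.\tag{1}$$

Thus $R(\mathcal Q)$ is the minimax error of a sequential experimenter who knows $\mathcal Q$. The price compares one procedure with all such experimenters.

Throughout, $c$ and $C$ denote universal positive constants, and

$$\kappa=\max\left\{1,\frac{\log\min\{N,n\}}{\log d}\right\}.$$

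This quantity is bounded whenever the action set or the budget is polynomial in $d$.

### 1.2 Contributions and Paper Outline

- **A separation between one and two rounds.** On a set of $d^2/2$ actions, every one-round procedure can have price $\Omega(\sqrt{d/\log d})$ (Example 1).
- **A criterion for every tail class, attained without knowing the class.** We extend $M_\alpha$ to all tail classes. For any design, a two-round procedure with no information about the noise attains the criterion (Theorem 1). After optimizing the design, no sequential procedure improves on it by more than logarithmic factors (Theorem 2).
- **The price of unknown tails.** Two rounds attain the optimal price on every action set up to polylogarithmic factors (Theorem 3). Our main result, Corollary 1, determines the worst-case price as
$$\exp\left(\Theta\left(\sqrt{\log d\cdot\log\frac{e\log N}{\log d}}\right)\right),\qquad d\le N\le2^d.$$

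Section 5 specializes the results to moment classes, where they also close the $\sqrt{\log\log d}$ gap of Anonymous (2027). Section 6 discusses related work. Complete proofs are in the appendices.

## 2 A Separation Between One and Two Rounds

We begin with an example in which choosing the design is easy, but one round of data cannot be interpreted without a tail assumption. For $1<\alpha\le2$, we write $q=\alpha/(\alpha-1)$.

**Example 1 (One round loses a polynomial factor).** *Let $d$ be a power of four, and let $\mathcal A$ be the union of $d/2$ mutually unbiased orthonormal bases (LeCompte et al., 2010). Thus $N=d^2/2$, and distinct actions satisfy $|a^\top x|\le d^{-1/2}$. Take $q\ge4$, $n\ge d^{q/2}$ and $\delta=1/8$, and consider the classes*

$$\mathcal Q_{2,\,4n/N}\qquad\text{and}\qquad\mathcal Q_{\alpha,\nu},\quad \nu=(4n)^{\alpha-1}d^{-\alpha/2}.$$

*Every one-round procedure has $\mathrm{Err}\ge1/2$ under at least one of them. A single two-round procedure has $\mathrm{Err}\le Cd^{2/q-1/2}\sqrt{\log d}$ under both.*

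Suppose that the data show the value one at an action $a$ and zero elsewhere. Under the first class, $\theta^*$ may be zero, with a rare negative response at $a$ still unseen. Under the second, $\theta^*$ may equal $a$, with rarer responses at the other actions still unseen. Measuring $a$ heavily would settle the matter, but a one-round design cannot know which action will need this.

Taking $q=\log d$ gives the price $c\sqrt{d/\log d}$. Conversely, the G-optimal design with median-of-means least squares has price at most $C\sqrt{d\log N}\log d$ on every action set. These claims are proved in Appendix A.5.

## 3 Optimal Design for an Arbitrary Tail Class

A *profile* is an even convex function $H:\mathbb R\to[0,\infty]$ with $H(0)=0$ and $H(st)\le s^2H(t)$ for $0\le s\le1$. The profile of a tail class $\mathcal Q$ is

$$h(t)=\inf\left\{\mathbb E\phi^2:\ \mathcal L(Y)\in\mathcal Q,\ |\phi|\le1,\ \mathbb E[\phi Y]=t\right\},\tag{2}$$

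where the infimum is over joint laws of $(Y,\phi)$. It measures how much information one response must reveal when its mean is moved by $t$.

For a design $\lambda$, that is, a probability distribution on $\mathcal A$, define

$$M(\lambda,H)=\sup\{\|u\|:\mathbb E_{x\sim\lambda}H(u^\top x)\le1\},\qquad \rho(\lambda,\mathcal Q,m)=\min\{\sigma,M(\lambda,mh)\}.\tag{3}$$

The optimal design value is $\rho(\mathcal Q,m)=\inf_\lambda\rho(\lambda,\mathcal Q,m)$.

For $\mathcal Q_{\alpha,\nu}$, Hölder's inequality gives $h(t)\ge(|t|/\nu^{1/\alpha})^q$. When $|t|\le\nu^{1/\alpha}$, equality is attained by making $Y$ a multiple of an indicator $|\phi|$. Hence

$$\rho(\lambda,\mathcal Q_{\alpha,\nu},m)=\nu^{1/\alpha}\min\left\{1,\ M_\alpha(\lambda;\mathcal A)^{1/\alpha}m^{-1/q}\right\},\tag{4}$$

where $M_\alpha(\lambda;\mathcal A)^{1/\alpha}=M(\lambda,|\cdot|^q)$ is the criterion of Anonymous (2027).

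### 3.1 Estimation bounds

**Theorem 1 (Upper bound without knowledge of the class).** *For every design $\lambda$, there is a two-round procedure $\Pi_\lambda$, depending only on $(\mathcal A,\lambda,n,\delta)$, such that every tail class satisfies*

$$\mathrm{Err}(\Pi_\lambda,\mathcal Q)\le C\kappa^3\,\rho\left(\lambda,\mathcal Q,\frac{n}{\log(N/\delta)}\right).$$

*Its second round measures at most $C\kappa^2\sqrt d$ actions, each at most $n/d$ times.*

For bounded $\kappa$, Eq. (4) shows that this matches the known-$\alpha$ bound of Anonymous (2027) up to a constant. The second round then uses only an $O(d^{-1/2})$ fraction of the budget.

*Proof Sketch.* Only a bounded window of a profile affects the criterion. On this window, every profile is approximated after rescaling by one of $O(\kappa d^{1/4})$ templates. Each template gives a scale-equivariant estimator, so the first round yields a short list containing a good candidate. The second round measures, for each pair of candidates, the action where they disagree most. This is affordable because, in every tail class, estimating one mean from $n/d$ samples is no harder than solving the whole problem from $n$. □

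**Theorem 2 (Lower bound for sequential procedures).** *Every tail class satisfies*

$$R(\mathcal Q)\ge\frac{c}{\log d}\,\rho\left(\mathcal Q,\frac{n}{\log(1/\delta)}\right).$$

*Proof Sketch.* We mix nearly optimal laws in Eq. (2) at $O(\log d)$ values of $t$ and attach a random sign. Running the procedure on this instance defines a design. Biasing the signs along the worst direction for that design changes the means without changing any law of $|y|$. □

## 4 Design for Unknown Tails

It remains to select the first-round design. With $m=n/\log(1/\delta)$, define

$$U=\inf_\lambda\sup_{\mathcal Q}\frac{\rho(\lambda,\mathcal Q,m)}{\rho(\mathcal Q,m)},\qquad\Gamma=\kappa^3\sqrt{\log N}.$$

**Theorem 3 (Two rounds suffice on every action set).** *Some two-round procedure has price at most $C\Gamma U\log d$. Every sequential procedure has price at least $cU/\Gamma$.*

*Proof Sketch.* The upper bound combines Theorems 1 and 2. For the lower bound, we realize each profile by a class of responses that are almost always zero. A sequential procedure cannot tell these classes apart, so its behavior on all-zero data must serve them all. □

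**Theorem 4 (A design for all tail classes).** *Every action set satisfies*

$$U\le72\sqrt\kappa\,\exp\left(2\sqrt{\log(10\sqrt d)\,\log(20\kappa)}\right).$$

*Proof Sketch.* We average nearly optimal designs for the templates. At resolution $K$, approximation costs $K^{3/2}$ and averaging costs the square root of the number of templates. Balancing the two gives the bound. □

For power laws, Anonymous (2027) obtained a polylogarithmic loss. The next theorem shows that no choice of design, and no amount of adaptivity, achieves this for general tails. Write

$$\Lambda(d,N)=\sqrt{\log d\cdot\log(e\log N/\log d)}.$$

**Theorem 5 (A necessary loss for unknown tails).** *Let $d$ be sufficiently large and $d\le N\le2^d$. There is a set of at most $N$ unit vectors, of dimension at most $d$, on which every sequential procedure has price at least $\exp(c\Lambda(d,N))$ whenever $n\ge N\log(1/\delta)$.*

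*Proof Sketch.* We arrange actions on a tree, with each action a normalized sum of actions at the children of its node. A large mean anywhere then forces smaller means on every deeper level. A nested linear code sets the cost of detecting these means at each level. We take many orthogonal copies whose cost sequences form an antichain, so that each copy is by far the hardest under its own profile. Any one design neglects some copy. □

**Corollary 1 (The price of unknown tails).** *Let $d$ be sufficiently large and $d\le N\le2^d$. In the worst case over budgets and over action sets of dimension at most $d$ with at most $N$ actions, the optimal price is $\exp(\Theta(\Lambda(d,N)))$. This holds both for two-round and for fully sequential procedures. In particular, the price is $\exp(\Theta(\sqrt{\log d}))$ when $N=d^{O(1)}$.*

We do not determine the constant in the exponent. Theorem 3 also loses powers of $\log N$, so it says little about an individual action set of exponential size.

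## 5 Moment Classes and Centered Noise

If only moment classes are of interest, a smaller factor is available. Write $M_\alpha(\mathcal A)=\inf_\lambda M_\alpha(\lambda;\mathcal A)$.

**Corollary 2 (Unknown exponent and scale).** *For $d\ge3$, there is a two-round procedure $\Pi$ such that, for all $1<\alpha\le2$ and $\nu>0$,*

$$\mathrm{Err}(\Pi,\mathcal Q_{\alpha,\nu})\le C\kappa^3\sqrt{\frac{\log d}{\log(e\log d)}}\ \nu^{1/\alpha}M_\alpha(\mathcal A)^{1/\alpha}\left(\frac{\log(N/\delta)}n\right)^{1/q}.$$

The square-root factor is the loss in the design criterion, and it matches the lower bound in Theorem 5 of Anonymous (2027). The design is their mixture with larger weights.

For large budgets, the size of the signal can also be removed from the assumption.

**Corollary 3 (Centered noise).** *If $n\ge CN\log(N/\delta)$, a variant of $\Pi_\lambda$ satisfies the error bound of Theorem 1 for every $\theta^*\in\mathbb R^d$, assuming only that the law of $|y-x^\top\theta^*|$ belongs to $\mathcal Q$ at every action.*

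## 6 Related Work

The closest work is Anonymous (2027), which introduced $M_\alpha$ and left estimation with unknown $\alpha$ open. We borrow its dual choice of reconstruction coefficients, its mixing of designs, and its use of rare responses and orthogonal groups in lower bounds. Robust scalar estimates followed by a minimum-distance fit appear in Camilleri et al. (2021) and Tajdini et al. (2025). Maiti et al. (2026) study the value of adaptive sampling for best-arm identification when the noise model is known.

Adaptation to unknown tails is possible for a scalar mean (Dang et al., 2023). Tajdini et al. (2026) adapt to $(\alpha,\nu)$ in random-design regression under mean squared prediction error. Example 1 shows that the maximum error behaves differently. Genalti & Metelli (2026) characterize the cost of unknown moments for regret in multi-armed bandits. Kal et al. (2025) use a second round to adapt to smoothness in distributed estimation.

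The duality between two-point bounds and estimators of linear functionals is due to Donoho & Liu (1991), Juditsky & Nemirovski (2009), and Polyanskiy & Wu (2019). Our criterion is an instance of this principle, and van Parys & Zwart (2026) use convex analysis for scalar means over known moment classes. Our second round adapts minimum-distance selection (Yatracos, 1985). Covering a family of norms by a small portfolio of solutions has been studied in combinatorial optimization (Gupta et al., 2025).

## References

Anonymous. Optimal experimental design in heavy-tailed linear regression. Submitted to ICLR, 2027.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

T. Dang, J. C. H. Lee, M. Song, and P. Valiant. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*, 2023.

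D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. *SODA*, 2025.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

N. Kal, B. Szabó, R. Guhaniyogi, N. Pillai, and D. Pati. Adaptive divide and conquer with two rounds of communication. arXiv:2508.17073, 2025.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

N. LeCompte, W. J. Martin, and W. Owens. On the equivalence between real mutually unbiased bases and a certain class of association schemes. *European Journal of Combinatorics*, 2010.

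A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Proofs of the Estimation Bounds

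### A.1 Properties of the criterion

We use the Kiefer–Wolfowitz theorem in the following form. Every design $\lambda$ admits a vector $u$ with $\|u\|=1$ and $\mathbb E_\lambda(u^\top x)^2\le1/d$. A G-optimal design $\lambda_{\rm G}$ satisfies $\|u\|^2\le d\,\mathbb E_{\lambda_{\rm G}}(u^\top x)^2$ for every $u$.

**Lemma 1.** *Let $H$ be a profile, $s\ge1$ and $t>0$.*

*(a) If $s^2\lambda'\ge\lambda$, then $M(\lambda',H)\le sM(\lambda,H)$. Also, $M(\lambda,H/s^2)\le sM(\lambda,H)$.*

*(b) If $H(t)\le d$, then $M(\lambda,H)\ge t$ for every $\lambda$.*

*(c) If $H(t)\ge1/4$, then $M(\lambda_{\rm G},H)\le\sqrt{5d}\,t$.*

*Proof.* Part (a) follows from $H(z/s)\le H(z)/s^2$. For (b), the vector $u$ above satisfies $\mathbb E_\lambda H(tu^\top x)\le H(t)\,\mathbb E_\lambda(u^\top x)^2\le1$. For (c), we have $H(z)\ge(z^2/t^2-1)/4$ for all $z$. Thus $\mathbb E_{\lambda_{\rm G}}H(u^\top x)\le1$ implies $\mathbb E_{\lambda_{\rm G}}(u^\top x)^2\le5t^2$. □

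The function $h$ in Eq. (2) is a profile. Convexity follows by mixing joint laws, and the other properties follow by rescaling $\phi$. Constant choices of $\phi$ give $h(t)\le t^2/\sigma^2$ for $|t|<\sigma$, while $h(t)=\infty$ for $|t|>\sigma$. The value $\rho$ is nonincreasing in $m$, and Lemma 1 gives

$$\rho(\lambda,\mathcal Q,m/s^2)\le s\,\rho(\lambda,\mathcal Q,m),\qquad\rho(\lambda,\mathcal Q,m)\ge\sigma\min\{1,\sqrt{d/m}\}.\tag{5}$$

For a design $\lambda$, let $\bar\lambda=\frac12\lambda+\frac14\lambda_{\rm G}+\frac14\lambda_{\rm unif}$, where $\lambda_{\rm unif}$ is uniform on $\mathcal A$. Full support gives $M(\bar\lambda,mh)\le\sigma$. Together with Lemma 1(a), this yields

$$0<M(\bar\lambda,mh)\le\sqrt2\,\rho(\lambda,\mathcal Q,m).\tag{6}$$

### A.2 A finite family of templates

Fix a resolution $K\ge2$, and set $W=\min\{4N,n\}$ and $J=\lceil\log(10\sqrt d)/\log K\rceil$. The *heights* are $0$ and the numbers $K^i/4\le W$ with $i=0,1,\dots$. A *template* is a profile

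$$F(t)=\max_{0\le j<J}b_j\,(K^{2j}t^2-1)_+,$$

where $b_0\ge\dots\ge b_{J-1}$ are heights.

The number $I$ of heights is at most $2+\log(4W)/\log K\le(4+2\kappa)J$. Hence the number $T$ of templates, including zero, satisfies

$$T\le\binom{I+J}{J}\le\big(e(5+2\kappa)\big)^J\le(20\kappa)^J.\tag{7}$$

**Lemma 2 (Approximation by a template).** *Let $0<m\le n$, $H=mh$ and $\epsilon=2M(\bar\lambda,H)$. Suppose that $\epsilon<\sigma$ or $W=4N$. Then some nonzero template satisfies*

$$F(t/\epsilon)\le H(t)\ \text{ for all }t,\qquad M(\bar\lambda,F)\le2K^{3/2}.$$

*Proof.* Let $b_j$ be the largest height not exceeding $H(\epsilon K^{-j})$. For $|t|\ge\epsilon K^{-j}$ we have $H(t)\ge b_jK^{2j}t^2/\epsilon^2$, which proves the first claim.

Next, $H(\epsilon K^{-J})<1/4$. Otherwise, parts (a) and (c) of Lemma 1 would give the contradiction

$$\epsilon/2\le2\sqrt{5d}\,\epsilon K^{-J}\le\epsilon/\sqrt5.$$

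If $K^{-j-1}<|s|\le K^{-j}$ with $0\le j<J$, then

$$\min\{H(\epsilon s),W\}\le Kb_j+\tfrac14,\qquad F(2K^{3/2}s)\ge(4K-1)b_j\ge3Kb_j.$$

Consequently, every $|s|\le1$ satisfies

$$F(2K^{3/2}s)\ge3\left(\min\{H(\epsilon s),W\}-\tfrac14\right).\tag{8}$$

Let $\|u\|=1$. Since $\epsilon>M(\bar\lambda,H)$, we have $\mathbb E_{\bar\lambda}H(\epsilon u^\top x)>1$. Truncation at $W$ leaves this expectation at least one. Indeed, if $W=4N$, any truncated action contributes at least one by itself. Otherwise $W=n$ and $\epsilon<\sigma$, so $H(\epsilon)\le m\le W$ and nothing is truncated.

Eq. (8) now gives $\mathbb E_{\bar\lambda}F(2K^{3/2}u^\top x)\ge9/4$, which proves the second claim. □

### A.3 The estimation upper bound

We write $F^*$ for the convex conjugate of $F$. For a nonzero template, $M(\bar\lambda,F)$ is positive and finite.

**Lemma 3 (Reconstruction coefficients).** *Let $F$ be a nonzero template and $\mu=M(\bar\lambda,F)$. For each $a\in\mathcal A$, there is a function $v:\mathcal A\to\mathbb R$ with*

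$$\mathbb E_{\bar\lambda}[v(x)x]=a,\qquad\mathbb E_{\bar\lambda}F^*(v(x)/\mu)\le1.$$

*Proof.* Let $\Phi(u)=\mathbb E_{\bar\lambda}F(u^\top x)$. Convexity gives $\Phi(u/\max\{1,\Phi(u)\})\le1$, so $a^\top u\le\mu(1+\Phi(u))$. Hence $\Phi^*(a/\mu)\le1$.

For a finite convex function $f$ and a linear map $X$, one has $(f\circ X)^*(b)=\min\{f^*(w):X^\top w=b\}$, with the minimum attained when finite (Rockafellar, 1970, Theorem 16.3). Here this reads

$$\Phi^*(a/\mu)=\min\{\mathbb E_{\bar\lambda}F^*(w(x)):\mathbb E_{\bar\lambda}[w(x)x]=a/\mu\}.$$

Take $v=\mu w$ for a minimizer of this finite convex program. □

Let $\psi(z)=\max_{|\phi|\le1}(z\phi-\phi^2)$. It equals $z^2/4$ for $|z|\le2$ and $|z|-1$ otherwise. Choosing the maximizing $\phi$ pointwise in Eq. (2) shows that

$$\mathbb E\psi(zy)\le h^*(z)\qquad\text{whenever }\mathcal L(|y|)\in\mathcal Q.\tag{9}$$

If $mh(t)\ge1$ for some $t>0$, then $mh(s)\ge|s|/t-1$ for all $s$. In that case, Eq. (9) gives

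$$\mathbb E\psi\big(y/(mt)\big)\le1/m.\tag{10}$$

**Lemma 4 (Median of sums).** *Let $Z_1,\dots,Z_m$ be independent with $\sum_i\mathbb E\psi(Z_i)\le1$. The median of $k$ independent copies of $\sum_iZ_i$ is within $24$ of $\sum_i\mathbb EZ_i$ with probability at least $1-e^{-k/8}$.*

*Proof.* Split each $Z_i$ according to whether $|Z_i|\le2$. The small parts have total second moment at most $4$, and the large parts have total absolute mean at most $2$. Therefore $\mathbb E|\sum_i(Z_i-\mathbb EZ_i)|\le2+4=6$. By Markov's inequality, each copy deviates by more than $24$ with probability at most $1/4$. Hoeffding's inequality completes the proof. □

*Proof of Theorem 1.* Take $K=(20\kappa)^2$, so that Eq. (7) gives $T^2\le4000\kappa^2\sqrt d$. Set

$$k=\left\lceil8\log\frac{N+T^2}{\delta}\right\rceil,\quad m=\left\lfloor\frac n{2k}\right\rfloor,\quad D=\max\{d,T^2\},\quad m'=\left\lfloor\frac mD\right\rfloor.$$

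Then $k\le C\log(N/\delta)$ and $D\le C\kappa^2d$. If $m'=0$, return zero. The error is at most $\sigma$ and $n/\log(N/\delta)\le C\kappa^2d$, so Eq. (5) proves the claim. Otherwise, proceed as follows.

*First round.* Draw $k$ blocks of $m$ independent actions from $\bar\lambda$. For each nonzero template $F$ and each action $a$, take $v$ from Lemma 3. Let $\widehat f_{F,a}$ be the median of the block averages of $v(x_i)y_i$, and let

$$\widehat\theta_F\in\operatorname*{argmin}_\theta\max_{a\in\mathcal A}|a^\top\theta-\widehat f_{F,a}|.$$

These vectors and the zero vector are the $T$ candidates.

*Second round.* For each pair of candidates $\theta,\theta'$, select an action attaining $\|\theta-\theta'\|$. Let $\mathcal S$ be the set of selected actions. Measure each $a\in\mathcal S$ in $k$ blocks of size $m'$, and let $\widehat g_a$ be the median of the block averages. Return the candidate minimizing $\max_{a\in\mathcal S}|a^\top\theta-\widehat g_a|$.

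Each round uses at most $n/2$ measurements, and neither refers to a tail class.

*Analysis.* Fix $\mathcal Q$ and an instance obeying it, and let $\epsilon=2M(\bar\lambda,mh)$. If $\epsilon\ge\sigma$, the zero candidate has error at most $\epsilon$.

Otherwise, take $F$ from Lemma 2 and let $\mu=M(\bar\lambda,F)\le2K^{3/2}$. The inequality $F(t/\epsilon)\le mh(t)$ gives $h^*(z)\le F^*(m\epsilon z)/m$. By Eq. (9) and Lemma 3,

$$m\,\mathbb E\psi\left(\frac{v(x)y}{m\epsilon\mu}\right)\le m\,\mathbb E_{\bar\lambda}h^*\left(\frac{v(x)}{m\epsilon\mu}\right)\le\mathbb E_{\bar\lambda}F^*\left(\frac{v(x)}\mu\right)\le1.\tag{11}$$

Moreover, $\mathbb E[v(x)y]=a^\top\theta^*$. Lemma 4 therefore gives $|\widehat f_{F,a}-a^\top\theta^*|\le24\epsilon\mu$ for all $a$, except with probability $Ne^{-k/8}$. The minimum-distance fit at most doubles this error. In both cases, some candidate $\theta'$ has error at most $e_1=96K^{3/2}\epsilon$.

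Lemma 1(b) gives $mh(\epsilon)>d$. Since $m'\ge m/(2D)$, the value $t=\epsilon\sqrt{2D/d}$ satisfies $m'h(t)\ge1$. Condition on the first round. By Eq. (10) and Lemma 4, every $\widehat g_a$ has error at most $e_2=24t$, except with probability $T^2e^{-k/8}$.

The two failure probabilities sum to at most $\delta$. Outside them, $\theta'$ is within $e_1+e_2$ of $\widehat g$ on $\mathcal S$, and hence so is $\widehat\theta$. The set $\mathcal S$ contains an action attaining $\|\widehat\theta-\theta'\|$, so

$$\|\widehat\theta-\theta^*\|\le3e_1+2e_2\le C\kappa^3\epsilon.$$

Eqs. (5) and (6), with $m\ge cn/\log(N/\delta)$, finish the proof. □

### A.4 The estimation lower bound

In lower bounds, we may assume that procedures take exactly $n$ measurements.

**Lemma 5 (Testing two instances).** *Consider instances $(0,(P_x))$ and $(\theta',(P'_x))$ obeying $\mathcal Q$. Let $n\lambda(x)$ be the expected number of measurements that $\Pi$ takes at $x$ on the first instance. If*

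$$n\,\mathbb E_\lambda\mathrm{KL}(P_x\|P'_x)<\tfrac13\log(1/\delta),$$

*then $\mathrm{Err}(\Pi,\mathcal Q)\ge\|\theta'\|/2$.*

*Proof.* By the chain rule, the left side is the divergence $\mathrm{KL}$ between the two transcript laws. By the Bretagnolle–Huber inequality, the error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). A smaller value of $\mathrm{Err}$ would give a test with total error at most $2\delta$. This forces $\mathrm{KL}\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. □

*Proof of Theorem 2.* Let $m=n/\log(1/\delta)$ and $0<\epsilon<\rho(\mathcal Q,m)$. Set $L=1+\lceil\log_2(3\sqrt d)\rceil$ and $t_j=2^{-j}\epsilon$ for $0\le j<L$. Lemma 1(c) implies $mh(t_{L-1})<1/4$. Since $t_j<\sigma$, we can choose pairs $(Y_j,\phi_j)$ in Eq. (2) with

$$\mathbb E[\phi_jY_j]=t_j,\qquad m\mathbb E\phi_j^2\le mh(t_j)+\tfrac14.$$

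In the first instance, each measurement draws $j$ uniformly, then $(Y_j,\phi_j)$, and returns $\xi Y_j$ for a fair sign $\xi$. Given a procedure, let $\lambda$ be as in Lemma 5. There is a vector $u$ with $\|u\|=\epsilon$ and $m\mathbb E_\lambda h(u^\top x)\le1$.

Let $j(x)$ be the largest index with $t_{j(x)}\ge|u^\top x|/2$. Either $j(x)=L-1$ or $t_{j(x)}<|u^\top x|$, so

$$m\mathbb E\phi_{j(x)}^2\le mh(u^\top x)+\tfrac12.$$

The second instance differs only when the drawn index equals $j(x)$. In that case, let

$$\Pr(\xi=1\mid Y_j,\phi_j)=\frac{1+\beta_x\phi_j}2,\qquad\beta_x=\frac{u^\top x}{4t_{j(x)}}\in[-\tfrac12,\tfrac12].$$

Its parameter is $\theta'=u/(4L)$. In both instances, $|y|$ has the mixture law of the $Y_j$, which belongs to $\mathcal Q$. Data processing gives

$$\mathrm{KL}(P_x\|P'_x)\le-\frac1{2L}\mathbb E\log(1-\beta_x^2\phi_{j(x)}^2)\le\frac{\mathbb E\phi_{j(x)}^2}{4L}.$$

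The total divergence is thus at most $3n/(8Lm)<\frac13\log(1/\delta)$. Lemma 5 gives $\mathrm{Err}\ge\epsilon/(8L)$. □

### A.5 The separation between one and two rounds

*Proof of Example 1.* A one-round procedure measures some action $a$ at most $n/N$ times in expectation. Consider two instances.

- Let $\theta^*=0$ and $p=N/(4n)$. At $a$, the response is $-(1-p)/p$ with probability $p$ and $1$ otherwise. Elsewhere it is zero. All second moments are at most $4n/N$.
- Let $\theta^*=a$. At $a$, the response is $1$. At $x\ne a$, it is $4n\,x^\top a$ with probability $1/(4n)$ and zero otherwise. All $\alpha$ moments are at most $\nu$, because $n\ge d^{q/2}$ implies $\nu\ge1$.

In each instance, all observed responses equal $\mathbb I\{x=a\}$ with probability at least $3/4$. Using the same internal randomness, the two outputs therefore coincide with probability at least $1/2$. Since $\|a\|=1$, one instance has error at least $1/2$ with probability at least $1/4>\delta$.

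For the upper bound, apply Theorem 1 to the uniform design, with $\kappa\le2$. This design has $M(\lambda,|\cdot|^2)=\sqrt d$ and $M(\lambda,|\cdot|^q)\le N^{1/q}$. By Eq. (4), the two errors are at most $C\sqrt{\log d/d}$ and $Cd^{-1/2}(N\log N)^{1/q}$. □

It remains to bound the price of the G-optimal design on a general action set. Use $k=\lceil8\log(N/\delta)\rceil$ blocks of size $m=\lfloor n/k\rfloor$. If $m=0$, return zero and use Eq. (5). Otherwise, use the first-round estimator with the least-squares coefficients $v(x)=a^\top(\mathbb E_{\lambda_{\rm G}}xx^\top)^{-1}x$, which satisfy $\mathbb Ev^2\le d$.

For $t=2\rho(\mathcal Q,m)$ we have $mh(t)\ge1$, by Lemma 1(b) or because $t>\sigma$. Since $\psi(sz/2)\le\frac12(1+s^2)\psi(z)$, Eq. (10) gives $m\mathbb E\psi\big(vy/(2\sqrt d\,mt)\big)\le1$. Lemma 4 bounds the error by $96\sqrt d\,t$. Eq. (5) and Theorem 2 then bound the price by $C\sqrt{d\log N}\log d$.

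## B Proofs for Unknown Tails

Throughout this appendix, $m=n/\log(1/\delta)\le n$.

### B.1 The price on a fixed action set

**Lemma 6 (Realization by rare responses).** *Let $g$ be a profile with $g\le1$ on $(-\sigma,\sigma)$. There is a tail class $\mathcal Q'$ of scale $\sigma$ whose profile equals $g$ on this interval, and such that every procedure satisfies*

$$\mathrm{Err}(\Pi,\mathcal Q')\ge\rho(\lambda_\Pi,\mathcal Q',m)/8.$$

*Here $n\lambda_\Pi(x)$ is the expected number of measurements at $x$ when all responses are zero.*

*Proof.* Let $\mathcal Q'$ consist of finite mixtures of the following laws: the value $t/p$ with probability $p$ and zero otherwise, where $0\le t<\sigma$, $0<p\le1$ and $p\ge g(t)$. Its scale is $\sigma$. Taking $\phi=\pm\mathbb I\{Y>0\}$ shows that its profile is at most $g$ on $(-\sigma,\sigma)$.

Conversely, consider any pair $(Y,\phi)$ in which $Y$ mixes components $(t_i,p_i)$ with weights $w_i$. Let $\phi_i=\mathbb E[\phi\mid i,Y>0]$, with $\phi_i=0$ if $t_i=0$. Then

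$$\mathbb E\phi^2\ge\sum_iw_ip_i\phi_i^2\ge\sum_iw_i\,g(\phi_it_i)\ge g\Big(\sum_iw_i\phi_it_i\Big)=g(\mathbb E[\phi Y]).$$

This identifies the profile.

Now take any $u$ with $\|u\|<\sigma$ and $m\mathbb E_{\lambda_\Pi}g(u^\top x)\le1$. Let $\theta'=u/4$ and $p_x=g(u^\top x)/16+\eta$ for a small $\eta>0$. Return $x^\top\theta'/p_x$ with probability $p_x$ and zero otherwise. This instance and the all-zero instance both obey $\mathcal Q'$. The total divergence in Lemma 5 is at most

$$2n\,\mathbb E_{\lambda_\Pi}p_x\le\tfrac18\log(1/\delta)+2n\eta.$$

Hence $\mathrm{Err}\ge\|u\|/8$. The supremum of $\|u\|$ over these vectors is $\rho(\lambda_\Pi,\mathcal Q',m)$. □

*Proof of Theorem 3.* Theorem 1 and Eq. (5) give $\mathrm{Err}(\Pi_\lambda,\mathcal Q)\le C\Gamma\rho(\lambda,\mathcal Q,m)$. Choosing $\lambda$ within a factor two of the infimum defining $U$ and applying Theorem 2 proves the upper bound.

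For the lower bound, fix $\mathcal Q$ and apply Lemma 6 to its profile and scale. The value $\rho$ depends only on $\sigma$ and the profile on $(-\sigma,\sigma)$, so it is the same for $\mathcal Q$ and $\mathcal Q'$. Since $R(\mathcal Q')\le C\Gamma\rho(\mathcal Q',m)$,

$$\mathrm{Price}(\Pi)\ge\frac c\Gamma\cdot\frac{\rho(\lambda_\Pi,\mathcal Q,m)}{\rho(\mathcal Q,m)}.$$

The design $\lambda_\Pi$ does not depend on $\mathcal Q$, so the supremum of the last ratio is at least $U$. □

### B.2 A finite mixture of designs

*Proof of Theorem 4.* Take $\log K=\sqrt{\log(10\sqrt d)\log(20\kappa)}$. Then Eq. (7) gives $T\le20\kappa K$. For each nonzero template $F$, choose a design minimizing $M(\cdot,F)$ within a factor two. Let $\lambda^*$ be the average of these designs.

Fix $\mathcal Q$, and choose $\lambda$ with $\rho(\lambda,\mathcal Q,m)\le\sqrt2\rho(\mathcal Q,m)$. By Eq. (6), $\epsilon=2M(\bar\lambda,mh)\le4\rho(\mathcal Q,m)$. If $\epsilon\ge\sigma$, then $\rho(\lambda^*,\mathcal Q,m)\le\epsilon$. Otherwise, Lemma 2 and Lemma 1(a) give a template $F$ with

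$$M(\lambda^*,mh)\le\epsilon M(\lambda^*,F)\le2\epsilon\sqrt T\,M(\bar\lambda,F)\le4\epsilon\sqrt TK^{3/2}.$$

Thus $U\le16\sqrt{20\kappa}\,K^2\le72\sqrt\kappa\,K^2$. □

### B.3 The necessary approximation factor

*Proof of Theorem 5.* Let $S\ge4$ be a power of two and let $J\ge112$ be even. Both are chosen in Step 5. Set

$$r=S^{J/2},\qquad\ell=\log_2r,\qquad L=5SJ\ell,\qquad t_j=r^{-j/2}.$$

**Step 1: An antichain of cost sequences.** There are $r$ groups of actions, indexed by $b\in\{0,\dots,S-1\}^{J/2}$. For group $b$, let $\Delta_0=0$, $\Delta_{2i-1}=b_i$ and $\Delta_{2i}=-b_i$. Define

$$e_j=\ell(2Sj+\Delta_j),\qquad P_j^b=2^{L-e_j},\qquad0\le j\le J.$$

These sequences satisfy

$$P^b_{j+1}\le P_j^b/r^2,\qquad\text{and for }b'\ne b,\text{ some }j\text{ has }P_j^{b'}\le P_j^b/r.\tag{12}$$

For the second property, take $j=2i-1$ if $b'_i>b_i$, and $j=2i$ if $b'_i<b_i$.

Associate with group $b$ the profile

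$$H_b(t)=\max_{0\le j\le J}P_j^b\left(r^jt^2-\tfrac14\right)_+.$$

It vanishes for $|t|\le t_J/2$. Since $P_j^br^j$ decreases in $j$,

$$H_b(t_j)\ge\tfrac34P_j^b,\qquad H_b(t)\le P_j^br^jt^2\quad\text{for }|t|\le\sqrt r\,t_j/2.\tag{13}$$

**Step 2: The actions.** Different groups occupy orthogonal spaces. To build group $b$, take a complete $r$-ary tree of depth $J$. We assign to each node $\tau$ of depth $j$ a subspace $V_\tau\subset\mathbb F_2^L$ of dimension $e_j$, so that

$$V_\tau\cap V_{\tau'}=V_{\tau\wedge\tau'},\tag{14}$$

where $\tau\wedge\tau'$ is the deepest common ancestor.

To do so, attach $e_j-e_{j-1}$ vectors to each node of depth $j\ge1$, one vector at a time. Choose each new vector outside the span of the vectors already attached along any two root-to-leaf paths. This excludes at most $r^{2J}2^{2e_J}<2^L$ vectors. The vectors along any two paths therefore remain linearly independent. Letting $V_\tau$ be the span along the path to $\tau$ gives Eq. (14).

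Give each leaf $\tau$ its own orthogonal copy of $\mathbb R^{4Lr^{2J}}$. In this space, choose a unit vector $z_\tau(w)$ for each coset $w+V_\tau$, so that distinct cosets have absolute inner product at most $r^{-J}$. Normalized random sign vectors suffice. By Hoeffding's inequality, each of the fewer than $4^L/2$ pairs fails with probability at most $2e^{-2L}$.

For an internal node, define

$$z_\tau(w)=r^{-1/2}\sum_{\tau'\text{ child of }\tau}z_{\tau'}(w).$$

This is a unit vector that depends only on $w+V_\tau$. The actions of the group are all the vectors $z_\tau(w)$. Level $j$ is indexed by $r^jP_j^b\le2^L$ pairs of a node and a coset.

The whole action set has $N'\le r(J+1)2^L\le2^{6SJ\ell}$ elements. We regard it as a subset of its span, whose dimension is at most $4Lr^{3J+1}\le r^{4J}$.

**Step 3: A design that knows $b$.** Give group $b$ mass at least $1/2$, and give every group mass at least $1/(2r)$. Within a group, choose a uniform level and then a uniform pair on that level. Call this design $\lambda_b$.

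Let $\|u\|=s\ge1$, attained at an action $z_\tau(w)$ of depth $i$ in group $b'$. We claim that, for every $j$, the average of $H_b(u^\top x)$ over some level of that group is at least $H_b(st_j)/P_j^{b'}$.

- Suppose $j\ge i$. Over the $r^{j-i}$ descendants $\tau'$ of depth $j$, the average of $|u^\top z_{\tau'}(w)|$ is at least $r^{i/2}st_j$. By Jensen's inequality, their values of $H_b$ sum to at least $r^{j-i}H_b(r^{i/2}st_j)\ge r^jH_b(st_j)$. Dividing by $r^jP_j^{b'}$ proves the claim on level $j$.
- Suppose $j<i$. The action itself contributes $H_b(s)\ge r^jH_b(st_j)$. Dividing by $r^iP_i^{b'}\le r^jP_j^{b'}$ proves the claim on level $i$.

Choose $j$ from Eq. (12) if $b'\ne b$, and arbitrarily otherwise. In both cases, Eq. (13) gives

$$\mathbb E_{\lambda_b}H_b(u^\top x)\ge\frac{3s^2}{8(J+1)}.$$

Therefore

$$M(\lambda_b,H_b)\le2\sqrt{J+1}.\tag{15}$$

**Step 4: An arbitrary design.** Any design $\lambda$ gives some group $b$ mass at most $1/r$. In that group, let

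$$u=\beta z_{\rm root}(w),\qquad\beta=\sqrt{\frac r{16(J+1)}},$$

with $w$ uniform in $\mathbb F_2^L$. Then $\|u\|=\beta$, and $u$ is orthogonal to the other groups.

Fix an action $x=z_\tau(w')$ of depth $i$ in group $b$. We have

$$u^\top x=\beta r^{i/2-J}\sum_{\text{leaves }\zeta\text{ below }\tau}z_\zeta(w)^\top z_\zeta(w').$$

A summand equals one if $w-w'\in V_\zeta$, and has absolute value at most $r^{-J}$ otherwise. If there is no leaf of the first kind, then $|u^\top x|\le\beta r^{-J}\le t_J/2$, so $H_b(u^\top x)=0$.

Otherwise, let $\tau'$ be the deepest common ancestor of the leaves of the first kind, and let $j\ge i$ be its depth. Eq. (14) gives $w-w'\in V_{\tau'}$. These leaves are therefore exactly the $r^{J-j}$ leaves below $\tau'$, and

$$|u^\top x|\le2\beta r^{i/2-j}\le\sqrt r\,t_j/2.$$

Eq. (13) then gives $H_b(u^\top x)\le4\beta^2P_j^br^{i-j}$. A union bound over the descendants of $\tau$ shows that depth $j$ occurs with probability at most $r^{j-i}/P_j^b$. Summing over $j$ yields

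$$\mathbb E_wH_b(u^\top x)\le4\beta^2(J+1)=r/4.$$

Thus some $w$ satisfies $\mathbb E_\lambda H_b(u^\top x)\le1/4$, and

$$M(\lambda,H_b)\ge\beta.\tag{16}$$

If $m\ge r2^L$, then $H_b/m\le1$ on $(-\sqrt r,\sqrt r)$. Lemma 6 realizes each $H_b/m$ by a tail class of scale $\sqrt r>\beta$. Eqs. (15) and (16) give

$$U\ge\frac{\sqrt r}{8(J+1)}.$$

**Step 5: The parameters.** Let $\gamma=1/(24\cdot112^2)$. Take $S$ to be the largest power of two not exceeding $\min\{8\log N/\log d,\ d^\gamma\}$. Take $J$ to be the largest even integer with $24J^2\log S\le\log d$. For large $d$, we have $S\ge4$ and $J\ge112$.

The dimension is at most $r^{4J}=S^{2J^2}\le d$. Moreover,

$$\log\big(r(J+1)2^L\big)\le3SJ^2\log S\le\log N.$$

Hence $N'\le N$, and the assumption on $n$ gives $m\ge r2^L$.

For this action set, $\Gamma\le C(\log N')^{7/2}\le CS^7J^7$. Since $S^7\le r^{1/8}$ and $J^8\le Cr^{1/8}$, Theorem 3 bounds the price below by $cr^{1/4}$.

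Finally, $N\le2^d$ implies $\log S\ge c\log(e\log N/\log d)$. Therefore

$$\log r=\tfrac J2\log S\ge c\sqrt{\log d\,\log S}\ge c\Lambda(d,N).\qquad\square$$

*Proof of Corollary 1.* The lower bound is Theorem 5. For an action set of dimension $d'\le d$, Theorems 3 and 4 bound the logarithm of the two-round price by $C\log\log N+C\Lambda(d',N)$. The function $s\mapsto s\log(e\log N/s)$ increases for $s\le\log N$, so $\Lambda(d',N)\le\Lambda(d,N)$. Since $N\le2^d$, we also have

$$\log\log N=\log\log d+\log(\log N/\log d)\le C\Lambda(d,N).\qquad\square$$

## C Proofs for Moment Classes and Centered Noise

*Proof of Corollary 2.* Let $\pi_q=M_\alpha(\mathcal A)^{1/\alpha}$. This infimum is attained, is nonincreasing in $q$, and lies in $[1,\sqrt d]$ (Anonymous, 2027, Lemma 1, Eq. (41) and Theorem 3). Set

$$L=\log d,\qquad s=4\sqrt{L/\log(eL)},\qquad q_j=2(1+1/L)^j.$$

Since $s\ge4$, $4\log s\ge\log(eL)$ and $q_j\ge2+2j/L$,

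$$\sum_{j\ge0}s^{-q_j}\le s^{-2}\left(1+\frac L{2\log s}\right)\le\frac3{16}.$$

We can therefore choose a design $\lambda$ that gives weight at least $s^{-q_j}$ to an optimal design for each $q_j$.

Given $q\ge2$, choose $j$ with $q\le q_j\le(1+1/L)q$. Every $u$ with $\|u\|=1$ satisfies

$$\mathbb E_\lambda|u^\top x|^q\ge\mathbb E_\lambda|u^\top x|^{q_j}\ge(s\pi_{q_j})^{-q_j}.$$

Hence $M(\lambda,|\cdot|^q)\le(s\pi_q)^{1+1/L}\le Cs\pi_q$. Theorem 1 and Eq. (4) complete the proof. □

*Proof of Corollary 3.* In the proof of Theorem 1, take $m=\lfloor n/(3k)\rfloor$. The assumption on $n$ gives $W=4N$. It also gives $m\ge\max\{N,D\}$, because $\kappa^2d\le Cd^\kappa\le CN$.

In each first-round block, measure every action exactly $n_x=\lceil m\bar\lambda(x)\rceil$ times. Replace the block average by $\sum_x\bar\lambda(x)v(x)\bar y_x$, where $\bar y_x$ is the average response at $x$. The total budget is at most $k(2m+N)\le n$.

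Since $\sum_x\bar\lambda(x)v(x)x=a$, the error of this estimate involves only the centered noise. Convexity and $h^*(0)=0$ give

$$\sum_xn_x\,h^*\left(\frac{\bar\lambda(x)v(x)}{n_x\epsilon\mu}\right)\le m\,\mathbb E_{\bar\lambda}h^*\left(\frac{v(x)}{m\epsilon\mu}\right)\le1.$$

Together with Eq. (9) applied to the noise, this replaces Eq. (11). Because $W=4N$, Lemma 2 applies for every value of $\epsilon$, so the analysis never uses the zero candidate. The second-round errors also involve only the centered noise, and the rest of the proof is unchanged. □
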